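# Reducing Order-Truncated SO(2) Message Passing to Õ(L^{3/2}) per Edge in Gated Equivariant GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant graph neural networks of the eSCN family rotate node features of degree at most $L$ into the frame of each edge and keep only the orders $|m|\le M$. For fixed $M$ a message has $O(L)$ entries, yet the rotations cost $\Theta(L^2)$ per edge. We show that most of this work can be avoided. For fixed $M$, an irrep of degree $l$ can be aligned with $k$ arbitrary edges to accuracy $\varepsilon$ in $\tilde O(l+k+(kl)^{2/3})$ operations, where $\tilde O$ hides powers of $\log(L/\varepsilon)$. If the node updates consist of linear maps, gates and normalizations, as in eSEN, the node features need not be formed at all. At fixed width and depth, everything outside the learned functions then costs $\tilde O(L^{3/2})$ per edge on every graph. With boundedly many edges per node it costs $O(L)$ per edge and is exact. We prove matching lower bounds, up to subpolynomial factors, for random edge directions and for linear circuits that treat each degree, channel and node separately and have subpolynomial cancellation. The results are asymptotic, and no speedup is claimed at the small degrees in current use.

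## 1 Introduction

A model of an atomic system should respond predictably when the system is rotated. Equivariant graph neural networks (GNNs) guarantee this by storing irreducible representations (irreps) of $SO(3)$ at every node. The largest degree $L$ sets the angular resolution of the model, so it is important to know how fast the cost must grow with $L$.

Passaro and Zitnick (2023) lowered the cost of an equivariant convolution from $O(L^6)$ to $O(L^3)$ per edge by working in a frame aligned with the edge. They also found that their network, eSCN, gains almost nothing from orders above $M=2$ in that frame. With $M$ fixed, their method costs $\Theta(L^2)$ per edge. This looks like a natural limit, since a node feature has $(L+1)^2$ coefficients. However, each edge reads and writes only $O(L)$ numbers. In eSCN's low-rank $SO(2)$ block the learned map also costs $O(L)$, so the rotations dominate its cost as $L$ grows.

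In this paper we determine the cost of these rotations for fixed $M$, within a class of numerically stable algorithms. Our first observation is that an irrep of degree $l$ is a sum of about $l$ beams, each concentrated near a great circle. Aligning it with $k$ edges becomes an incidence problem between circles and points, which we solve to accuracy $\varepsilon$ in $\tilde O(l+k+(kl)^{2/3})$ operations.

Our second observation concerns *gated* networks, whose node updates mix channels with invariant coefficients. Their features can be stored as lists of edge messages, so the term $l$ disappears. Table 1 gives the resulting costs in terms of the valence $k$, the number of edges incident to a node. The worst case for gated networks is $k=\sqrt L$, where the cost per edge is $\tilde O(L^{3/2})$. This is less than the size of one node feature.

| Valence | Direct rotations | Ours, any node update | Ours, gated node updates |
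|---|---|---|---|
| $k\le\sqrt L$ | $L^2$ | $L^2/k$ | $kL$ (exact) |
| $\sqrt L\le k\le L^2$ | $L^2$ | $L^{5/3}k^{-1/3}$ | $L^{5/3}k^{-1/3}$ |
| $k\ge L^2$ | $L^2$ | $L$ | $L$ |

*Table 1. Cost per edge for fixed $M$ and fixed width, omitting logarithmic factors and the cost of the learned functions.*

Finally, we show that the exponents in the last two columns are optimal for random edge directions, among linear circuits that act on one degree, channel and node at a time and have subpolynomial cancellation. The proof turns Sogge's $L^p$ estimates for spherical harmonics into circuit lower bounds.

## 2 Related work

We write $V_l=\mathbb C^{2l+1}$ for the irrep of degree $l$ and $\mathbf D^{(l)}(\mathbf R)$ for its Wigner matrix. The harmonics $Y_{l\mu}$ are orthonormal for the uniform probability measure $\sigma$ on the sphere. We use the complex basis with primary axis $\mathbf e_z$. The real basis of eSCN differs by renaming the axes and mixing each pair of orders $\pm m$, which does not affect any operation count.

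The cutoff $M$ is fixed throughout, and constants may depend on it. Arithmetic, comparisons, rounding and elementary functions have unit cost. To *apply a matrix to accuracy $\varepsilon$* means to apply a matrix whose entries differ from it by at most $\varepsilon<1/2$. The notation $\tilde O$ hides powers of $\log(l/\varepsilon)$ or $\log(L/\varepsilon)$. Our upper bounds include all precomputation that depends on the geometry.

### 2.1 Efficient equivariant networks

Edge alignment was used in SCN (Zitnick et al., 2022) and developed into $SO(2)$ convolutions by Passaro and Zitnick (2023). It underlies EquiformerV2 (Liao et al., 2024), eSEN (Fu et al., 2025) and DPA4 (Li et al., 2026).

Another line of work accelerates individual tensor products (Luo et al., 2024; Xie et al., 2026; Bochkarev et al., 2026). E2Former-V2 (Huang et al., 2026) performs tensor products at the nodes, but still aggregates $(L+1)^2$ coefficients along each edge. We know of no earlier algorithm that evaluates order-truncated layers in $o(L^2)$ operations per edge on every graph.

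The idea of storing spherical information on edge directions appears in the derivation of GemNet (Gasteiger et al., 2021). In Section 4 we use it as an exact change of representation.

### 2.2 Oscillatory sums

Nonuniform spherical Fourier transforms evaluate a harmonic of degree $l$ at $k$ points in $\tilde O(l^2+k)$ operations (Kunis and Potts, 2003). This already has the order of the last row of Table 1. Butterfly and directional multipole methods are nearly linear for densely sampled curves and surfaces (Engquist and Ying, 2007; Ying, 2009).

Our multilevel scheme interpolates fields after removing a carrier wave, an idea due to Boag, Michielssen and Brandt (2002) and also used by Bauinger and Bruno (2021). We apply it to spin coherent states (Radcliffe, 1971) and stop at a scale determined by $k$. The resulting bound has the form of the incidence bound of Szemerédi and Trotter (1983).

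Lower bounds under stability assumptions go back to Miller (1975). Our proof combines a weighted version of the rectangle argument of Nechiporuk (1969) with Maurey's sampling method (Pisier, 1981).

### 2.3 eSCN networks

Consider a node with $k$ incident edges. Edge $j$ has a unit direction $\mathbf r_j$ and a rotation $\mathbf R_j$ with $\mathbf R_j\mathbf r_j=\mathbf e_z$. Define the *alignment matrix* $\mathbf E_l$ by

$$
(\mathbf E_l\mathbf x)_{j,m}=\big(\mathbf D^{(l)}(\mathbf R_j)\mathbf x\big)_m,\qquad 1\le j\le k,\quad |m|\le\min(M,l). \tag{1}
$$

An eSCN layer applies $\mathbf E_l$ to each degree and channel, and evaluates a learned function on each edge. It then rotates the messages back and adds them, which is multiplication by $\mathbf E_l^*$. We also need

$$
\mathbf G_l=\mathbf E_l\mathbf E_l^*,\qquad (\mathbf G_l)_{(j,m),(j',m')}=\mathbf D^{(l)}_{mm'}(\mathbf R_j\mathbf R_{j'}^{-1}). \tag{2}
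$$

This matrix takes the messages of one layer to the edge inputs of the next. With $P_l$ the Legendre polynomial, the entries of order zero are

$$
(\mathbf E_l)_{(j,0),\mu}=\frac{Y_{l\mu}(\mathbf r_j)}{\sqrt{2l+1}},\qquad (\mathbf G_l)_{(j,0),(j',0)}=P_l(\mathbf r_j\cdot\mathbf r_{j'}). \tag{3}
$$

Our results are stated in terms of

$$
T_E(k,l)=l+k+(kl)^{2/3},\qquad T_G(k,l)=k+\min\{k^2,(kl)^{2/3}\}.
$$

## 3 Efficient edge alignment

Multiplying by $\mathbf E_l$ directly takes $\Theta(kl)$ operations. The edges can share much of this work.

**Theorem 3.1.** *For fixed $M$, $l\ge1$ and arbitrary rotations $\mathbf R_1,\dots,\mathbf R_k$, the matrices $\mathbf E_l$ and $\mathbf E_l^*$ can be applied to accuracy $\varepsilon$ in $\tilde O(T_E(k,l))$ operations.*

We replace the usual basis by a family whose rotations have a simple formula. Identify $V_l$ with the symmetric tensors in $(\mathbb C^2)^{\otimes 2l}$. For a unit vector $\xi\in\mathbb C^2$, the coherent state $\mathbf c(\xi)=\xi^{\otimes 2l}$ has coordinates

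$$
\mathbf c(\xi)_m=\binom{2l}{l+m}^{1/2}\xi_1^{\,l+m}\xi_2^{\,l-m}. \tag{4}
$$

If $U\in SU(2)$ lifts $\mathbf R$, then $\mathbf D^{(l)}(\mathbf R)\mathbf c(\xi)=\mathbf c(U\xi)$. Associate with $\xi$ the vectors

$$
\mathbf q(\xi)=\big(\xi_2^2-\xi_1^2,\ -i(\xi_1^2+\xi_2^2),\ 2\xi_1\xi_2\big),\qquad \mathbf n(\xi)=\operatorname{Re}\mathbf q\times\operatorname{Im}\mathbf q .
$$

These satisfy the standard spinor identity $\mathbf q(U\xi)=\mathbf R\mathbf q(\xi)$. Checking $\xi=(1,0)$ therefore shows that $(\operatorname{Re}\mathbf q,\operatorname{Im}\mathbf q,\mathbf n)$ is always a right-handed orthonormal frame. For a real unit vector $\mathbf r$,

$$
|\mathbf q\cdot\mathbf r|^d=\big(1-(\mathbf n\cdot\mathbf r)^2\big)^{d/2}\le e^{-d(\mathbf n\cdot\mathbf r)^2/2}. \tag{5}
$$

We call $(\mathbf q\cdot\mathbf r)^d$ a *beam* with pole $\mathbf n$. It is concentrated within about $d^{-1/2}$ of the great circle perpendicular to $\mathbf n$.

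The next two propositions say that few beams are needed and that they can be summed quickly. They are proved in Appendices A.1 and A.2.

**Proposition 3.2.** *There are $N=\tilde O(l)$ explicit unit vectors $\xi_\nu$ and weights $w_\nu>0$, with $\sum_\nu w_\nu=O(l)$, such that*

$$
\Big\|\sum_\nu w_\nu\,\mathbf c(\xi_\nu)\mathbf c(\xi_\nu)^*-\mathbf I\Big\|\le\varepsilon .
$$

*The matrix $\mathbf F$ with rows $\mathbf c(\xi_\nu)^*$ can be applied to accuracy $\varepsilon$ in $\tilde O(l)$ operations.*

**Proposition 3.3.** *Let $1\le d\le l$. For any $N=\tilde O(l)$ beams and any $k$ unit vectors, the matrix $\big((\mathbf q_\nu\cdot\mathbf r_j)^d\big)_{j,\nu}$ can be applied to accuracy $\varepsilon$ in $\tilde O(N+T_E(k,d))$ operations.*

The exponent arises as follows. Group the poles into $\delta^{-2}$ clusters of diameter $\delta$. The beams of one cluster live in a band of width about $\delta$, and their sum is determined by about $(d\delta^2)^2$ samples. Each edge direction lies in about $1/\delta$ bands. The total work is $d^2\delta^2+k/\delta$, whose minimum has order $(kd)^{2/3}$.

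**Proof of Theorem 3.1.** For $l\le 2M$ we multiply directly. Otherwise put $d=l-M$ and write $(a,b)=U_j\xi_\nu$, where $U_j$ lifts $\mathbf R_j$. Then $2ab=\mathbf q(U_j\xi_\nu)\cdot\mathbf e_z=\mathbf q_\nu\cdot\mathbf r_j$. By (4), the matrix $\mathbf B=\mathbf E_l\mathbf F^*$ has entries

$$
\mathbf B_{(j,m),\nu}=\beta_m\,(\mathbf q_\nu\cdot\mathbf r_j)^d\,a^{M+m}b^{M-m},\qquad \beta_m=2^{M-l}\binom{2l}{l+m}^{1/2}=O(l^{-1/4}). \tag{6}
$$

The last factor is a homogeneous polynomial of degree $2M$ in $\xi_\nu$. Its $2M+1$ coefficients are $O(1)$ and depend only on $(j,m)$. Thus $\mathbf B$ is applied by $2M+1$ calls to Proposition 3.3.

The rows of $\mathbf E_l$ are unit vectors. Proposition 3.2, used with accuracy $\varepsilon'$, therefore gives

$$
\mathbf E_l\approx\mathbf B\operatorname{diag}(w)\mathbf F,\qquad \mathbf G_l\approx\mathbf B\operatorname{diag}(w)\mathbf B^*, \tag{7}
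$$

with entrywise errors at most $\varepsilon'$. The entries of $\mathbf B$ and $\mathbf F$ have modulus at most one. Applying these factors to accuracy $\varepsilon'$ adds an error $O(l\varepsilon')$, so we take $\varepsilon'$ to be a small multiple of $\varepsilon/l$.

All the algorithms involved are linear circuits (Section 6). Reversing their wires and conjugating the coefficients applies the adjoints at the same cost. ∎

## 4 Edge formulation

The term $l$ in $T_E$ is the cost of reading the node feature. It can be removed if that feature is never written down. Suppose the $C$ channels of degree $l$ at a node have the form

$$
\mathbf x^{(l)}=\mathbf E_l^*\mathbf z^{(l)}, \tag{8}
$$

where $\mathbf z^{(l)}$ has one row for each pair $(j,m)$ and one column for each channel. For new messages $\mathbf a$ and any $C\times C$ matrix $\mathbf g$, we have

$$
\mathbf E_l\mathbf x=\mathbf G_l\mathbf z,\qquad \mathbf x^*\mathbf x=\mathbf z^*\mathbf G_l\mathbf z,\qquad \mathbf x+\mathbf E_l^*\mathbf a=\mathbf E_l^*(\mathbf z+\mathbf a),\qquad \mathbf x\mathbf g=\mathbf E_l^*(\mathbf z\mathbf g). \tag{9}
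$$

Alignment, inner products, aggregation and channel mixing can therefore all be done on $\mathbf z$. The only geometric operation left is multiplication by $\mathbf G_l$.

**Theorem 4.1.** *Fix $M$. For arbitrary edge frames, all of $\mathbf G_0,\dots,\mathbf G_L$ can be applied exactly in $O(k^2L)$ operations in total. They can be applied to accuracy $\varepsilon$ in $\tilde O(L\,T_G(k,L))$ operations, which is $\tilde O(kL^{3/2})$.*

**Proof.** Fix $j,j',m,m'$. Up to explicit factors, the entry (2) is a Jacobi polynomial of degree $l-\max(|m|,|m'|)$. Its parameters $|m-m'|$, $|m+m'|$ and its argument do not depend on $l$. The three-term recurrence gives the entry for all $l\le L$ in $O(L)$ operations. This proves the exact bound, which we use when $k\le\sqrt L$.

When $k>\sqrt L$, use the second factorization in (7). Its cost for each degree is $\tilde O(T_E(k,L))$, and now $L\le(kL)^{2/3}\le k^2$. Finally,

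$$
\min\{k^2,(kL)^{2/3}\}\le (k^2)^{1/4}\big((kL)^{2/3}\big)^{3/4}=k\sqrt L. \qquad ∎
$$

## 5 Architecture

We now apply these results to existing architectures, without changing their weights. The graph has $N_V$ nodes and $N_E$ directed edges, and no isolated nodes. Node $t$ has valence $k_t$, so $\sum_tk_t=2N_E$. The depth and the number of channels $C$ are fixed.

### 5.1 Message passing

**Definition 5.1.** A *gated $SO(2)$ network* starts from features of degree zero and uses two kinds of layers.

1. An *edge layer* aligns both endpoint features with each edge $e$ and keeps the orders $|m|\le M$. An arbitrary learned function of these coefficients and the edge attributes returns a message $\mathbf a_e$ with orders $|m|\le M$. The target node adds $\mathbf D(\mathbf R_e)^{-1}\mathbf a_e$ to its feature.
2. A *node layer* forms the invariants $\mathbf x^{(0)}$ and $(\mathbf x^{(l)})^*\mathbf x^{(l)}$ for all $l$. Arbitrary learned functions of them return a new $\mathbf x^{(0)}$ and matrices $\mathbf g_l$. For $l\ge1$, the layer replaces $\mathbf x^{(l)}$ by $\mathbf x^{(l)}\mathbf g_l$.

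The output consists of the final features of degrees zero and one.

Node layers include equivariant linear maps, gates and layer normalization. Residual connections use spare channels.

**Theorem 5.2.** *Fix $M$, $C$ and the depth. Apart from evaluating the learned functions, a gated $SO(2)$ network can be evaluated on any graph in*

$$
\tilde O\Big(L\sum_tT_G(k_t,L)\Big)\le\tilde O\big(N_EL^{3/2}\big)
$$

*operations, with each $\mathbf G_l$ applied to accuracy $\varepsilon$. It can be evaluated exactly in $O(L\sum_tk_t^2)$ operations, again apart from the learned functions. For bounded valence this is $O(N_EL)$.*

**Proof.** Store the degrees $l\le 2M+1$ explicitly, at cost $O(1)$ per edge. Store the other degrees in the form (8), starting from $\mathbf z=0$. By (9), both kinds of layers preserve this form. At node $t$, each layer needs $O(1)$ multiplications by every $\mathbf G_l$ and $O(k_tL)$ further operations. Apply Theorem 4.1. ∎

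To control the output error, suppose the learned functions are bounded by $K\ge2$ and $K$-Lipschitz within distance one of their exact arguments. Each layer then enlarges magnitudes and errors by at most a polynomial in $K$, $L$ and $k_{\max}$. Output accuracy $\eta$ is obtained with $\varepsilon=\eta\,(KLk_{\max})^{-O(1)}$, which affects only logarithmic factors.

### 5.2 Learned functions

The bound survives when the learned functions mix all degrees densely.

**Corollary 5.3.** *In Theorem 5.2, suppose that each learned function consists of a fixed number of operations on vectors of length $O(L)$. Suppose each operation is an entrywise product, an entrywise function of unit cost, or a linear map shared by all edges or all nodes. If $N_E\ge L$, the entire forward pass costs $\tilde O(N_EL^{3/2})$.*

**Proof.** Apply each shared linear map to batches of $L$ vectors. Square matrices of size $O(L)$ can be multiplied in $O(L^{2.38})$ operations (Coppersmith and Winograd, 1990). This gives $O(L^{1.38})$ per edge. The entrywise operations cost $O(L)$ per edge. ∎

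This covers the energy computation of eSEN with a fixed order cutoff and a fixed radial basis. It also covers the edge function of eSCN, including its spherical activation on a grid of $O(L)$ points.

### 5.3 Other node updates and forces

The original eSCN also applies a spherical activation at each node, which does not preserve (8). In that case we keep explicit features and use Theorem 3.1. Since $(kl)^{2/3}\le l+k\sqrt l$, all alignments and aggregations in a layer cost

$$
\tilde O\big(N_VL^2+N_EL^{3/2}\big),
$$

whatever the node update is.

Backpropagation through $\mathbf G_l$ needs no new operation, because $\mathbf G_l$ is Hermitian. Forces also require derivatives with respect to the frames. Under an infinitesimal rotation of frame $j$ with generator $X$, the derivative of $\langle\mathbf y,\mathbf G_l\mathbf z\rangle$ is

$$
\langle\mathbf y_j,\,X\mathbf D^{(l)}(\mathbf R_j)\mathbf E_l^*\mathbf z\rangle+\langle X\mathbf D^{(l)}(\mathbf R_j)\mathbf E_l^*\mathbf y,\,\mathbf z_j\rangle .
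$$

The generator is tridiagonal in $m$. Hence two multiplications by $\mathbf G_l$ with cutoff $M+1$ give these derivatives for all $j$.

## 6 Lower bounds

A *linear circuit* is a directed acyclic graph with a complex coefficient on each wire. Inputs have no incoming wires and outputs have no outgoing wires. Every non-input vertex computes the weighted sum of its predecessors. The *size* is the number of wires. The coefficients and the graph may depend arbitrarily on the edge directions.

The weight of a path is the product of its coefficients. An entry of the computed matrix is the sum of the weights of all paths from an input to an output. Let $W$ be the matrix obtained by summing the moduli of these weights. It governs the usual componentwise bound on rounding errors, and it is much larger than the computed entries only when paths cancel.

Call an entry in (3) *regular* if

- for $\mathbf E_l$: $|\mu|\le l/2$ and $|\mathbf r_j\cdot\mathbf e_z|\le4/5$;
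- for $\mathbf G_l$: $|\mathbf r_j\cdot\mathbf r_{j'}|\le4/5$.

Regular entries are $O(l^{-1/2})$ by Lemma C.1.

**Definition 6.1.** A circuit for $\mathbf E_l$ or $\mathbf G_l$ is *$\Lambda$-stable* if on every regular entry its error is at most $1/l$ and $W\le\Lambda l^{-1/2}$.

Nothing is required of the other entries. Direct multiplication by $\mathbf E_l$, as in eSCN, is $O(1)$-stable.

**Theorem 6.2.** *Fix $M$ and let $l\to\infty$. The following hold uniformly in $k$.*

*(a) For all edge frames, $\mathbf E_l$ and $\mathbf G_l$ have $l^{o(1)}$-stable circuits of sizes $l^{o(1)}T_E(k,l)$ and $l^{o(1)}T_G(k,l)$. All their entries can be made accurate to any fixed inverse power of $l$.*

*(b) Let $\Lambda=l^{o(1)}$ and $k\ge\log^2l$, and draw the directions independently and uniformly. With probability at least $1-l^{-2}$, every $\Lambda$-stable circuit for $\mathbf E_l$ has size at least $l^{-o(1)}T_E(k,l)$, and every $\Lambda$-stable circuit for $\mathbf G_l$ has size at least $l^{-o(1)}T_G(k,l)$.*

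Part (a) is proved in Appendix A.3 and part (b) in Appendix B.

By a union bound, (b) holds for all $l\in[L/2,L]$ at once with probability $1-O(1/L)$. At a node of valence $\lceil\sqrt L\rceil$, separate stable circuits for the degrees therefore need $L^{3/2-o(1)}$ wires per edge. This is true whether they compute $\mathbf E_l$ or $\mathbf G_l$.

## 7 Discussion

The order cutoff was introduced as a practical economy. Our results show that it changes the complexity of message passing more than its direct implementation suggests. In a gated network with fixed cutoff, the cost per edge outside the learned functions lies between $L$ and $L^{3/2}$, up to logarithms, depending on the valence.

There are three limitations. First, the logarithmic factors are large and Corollary 5.3 uses fast matrix multiplication. We have run no experiments and do not expect a gain at $L=6$. Second, networks with node-wise spherical activations retain a quadratic cost per node in our algorithm. Third, Theorem 6.2(b) concerns the matrices $\mathbf E_l$ and $\mathbf G_l$, rather than the function computed by a particular trained network. It does not cover circuits with polynomially large cancellation, or circuits that share work between degrees, channels or nodes. Whether such algorithms can reach $L^{1+o(1)}$ per edge at every valence is left open.

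## Appendix: Table of contents

- A. Proofs of the upper bounds
- B. Proof of the lower bounds
- C. Estimates for spherical harmonics

## A Proofs of the upper bounds

We use the following standard facts, obtained by applying the one-variable results in each coordinate (Trefethen, 2013, Chapters 8, 15 and 19). Suppose a function is analytic and $O(1)$ on the product of the Bernstein ellipses of parameter $4$ around the sides of a rectangle. Then:

- interpolation at $p\times p$ Chebyshev nodes has error $O(2^{-p})$;
- the moduli of the interpolation weights at any point of the rectangle sum to at most $p^2$;
- the $p\times p$ Gauss–Legendre rule has error $O(2^{-p})$ times the area.

### A.1 Proof of Proposition 3.2

Put $\xi(\theta,\phi)=\big(\cos(\theta/2)e^{-i\phi/2},\ \sin(\theta/2)e^{i\phi/2}\big)$. Its pole $\mathbf n$ has colatitude $\theta$ and longitude $\phi$. Schur's lemma and a comparison of traces give

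$$
\mathbf I=\frac{2l+1}{4\pi}\int_0^{2\pi}\!\!\int_0^\pi\mathbf c(\xi)\mathbf c(\xi)^*\sin\theta\,d\theta\,d\phi. \tag{10}
$$

**Quadrature.** We have $\mathbf c\mathbf c^*=Z^{\otimes 2l}$, where

$$
Z=\xi\xi^*=\frac12\begin{pmatrix}1+n_z&n_x-in_y\\ n_x+in_y&1-n_z\end{pmatrix}.
$$

The last expression is entire in $(\theta,\phi)$. For complex arguments $\mathbf n\cdot\mathbf n=1$ still holds, so the squared Frobenius norm of $Z$ is $(1+|\mathbf n|^2)/2=1+|\operatorname{Im}\mathbf n|^2$. If the imaginary parts of $\theta$ and $\phi$ are $O(l^{-1/2})$, then $\|Z^{\otimes 2l}\|\le(1+O(1/l))^l=O(1)$.

Let $J$ be a power of two with $\sqrt l\le J<2\sqrt l$. Divide the domain of (10) into $J\times J$ equal rectangles and use the $p\times p$ Gauss rule on each. This defines $N=J^2p^2$ nodes $\xi_\nu$ and positive weights $w_\nu$. The error in operator norm is $O(l2^{-p})$, so $p=O(\log(l/\varepsilon))$ suffices.

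The sine is nonnegative and concave on $[0,\pi]$, so its maximum on a subinterval is at most twice its mean. Each rectangle therefore corresponds to a cell $X$ of the sphere with

$$
\operatorname{diam}X=O(l^{-1/2}),\qquad \sum_{\mathbf n_\nu\in X}w_\nu\le2(2l+1)\sigma(X). \tag{11}
$$

In particular $\sum_\nu w_\nu=O(l)$.

**Applying $\mathbf F$.** By (4),

$$
\mathbf c(\xi)^*\mathbf x=\sum_\mu g_\mu(\theta)e^{i\mu\phi}x_\mu .
$$

Here $g_\mu\ge0$, and $g_\mu^2$ is the probability of $l+\mu$ successes in $2l$ trials with success probability $(1+\cos\theta)/2$. Its ratio to its maximum over $\theta$ is $e^{-2lD}$, where $D$ is the relative entropy between the Bernoulli laws with parameters $(1+\mu/l)/2$ and $(1+\cos\theta)/2$. Pinsker's inequality gives

$$
g_\mu(\theta)\le\gamma_\mu\,e^{-l(\cos\theta-\mu/l)^2/2},\qquad \gamma_\mu=\max_\theta g_\mu(\theta)\le1. \tag{12}
$$

Stirling's formula gives $\gamma_\mu=O(l^{-1/4})$ for $|\mu|\le l/2$.

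Discard the terms with $|\mu-l\cos\theta|>\sqrt{2lp}$. This changes each entry by at most $e^{-p}$. The nodes form $Jp^2$ rings, each with a fixed $\theta$ and $J$ equally spaced longitudes starting at some $\phi_0$. On each ring, multiply the $O(\sqrt{lp})$ remaining coefficients by $g_\mu(\theta)e^{i\mu\phi_0}$, add those with equal $\mu\bmod J$, and apply a radix-two FFT. The total cost is $\tilde O(l)$. ∎

In this circuit, input $\mu$ is joined to output $\nu$ by at most one path. Its weight has modulus $g_\mu(\theta_\nu)$.

### A.2 Proof of Proposition 3.3

We must evaluate $\sum_\nu u_\nu(\mathbf q_\nu\cdot\mathbf r)^d$ at $\mathbf r_1,\dots,\mathbf r_k$. The construction has an integer parameter $\rho\ge2$. The proposition uses $\rho=2$, and Appendix A.3 uses a larger value. Let $p$ be a sufficiently large constant multiple of $\log^2(d/\varepsilon)$, rounded up. Put

$$
\delta_i=\rho^id^{-1/2},\qquad \delta_*=\max\big\{d^{-1/2},\ \min\{1,(k/d^2)^{1/3}\}\big\}.
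$$

Let $h$ be the largest index with $\delta_h\le\delta_*$. Then $h\le\log_\rho d$.

**Clusters and bands.** A cluster of level $i\le h$ is a nonempty set consisting of all beams whose poles lie in one half-open cube of the grid $\delta_i\mathbb Z^3$. There are $O(\delta_i^{-2})$ clusters of level $i$. They are nested, and each has at most $\rho^3$ children.

Fix a cluster $Q$ of scale $\delta$, and set $\Delta=\delta\sqrt p$. Take the frame $(\mathbf e_1,\mathbf e_2,\mathbf n_Q)$ of one of its beams, and use the coordinates

$$
\mathbf r(x,y)=\cos y\,(\cos x\,\mathbf e_1+\sin x\,\mathbf e_2)+\sin y\,\mathbf n_Q .
$$

The *band* of $Q$ is given by $0\le x\le2\pi$ and $|y|\le\min(5\Delta,\pi/2)$. Outside the band, every $\nu\in Q$ satisfies

$$
|\mathbf n_\nu\cdot\mathbf r|\ge\tfrac{10}{\pi}\Delta-\sqrt3\,\delta\ge\sqrt{2p/d}.
$$

By (5), its beam is at most $e^{-p}$ there.

**Smoothness in the band.** Let $\nu\in Q$, and let $\alpha=O(\delta)$ be the angle between $\mathbf n_\nu$ and $\mathbf n_Q$. After shifting the origin of $x$, we may assume that $\mathbf n_\nu=\cos\alpha\,\mathbf n_Q+\sin\alpha\,\mathbf e_1$. Up to a constant phase, $\mathbf q_\nu=\cos\alpha\,\mathbf e_1-\sin\alpha\,\mathbf n_Q+i\mathbf e_2$. Hence $e^{-ix}\mathbf q_\nu\cdot\mathbf r(x,y)$ is a constant phase times

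$$
f(x,y)=\cos^2\tfrac\alpha2\,\cos y-\sin\alpha\,\sin y\,e^{-ix}-\sin^2\tfrac\alpha2\,\cos y\,e^{-2ix}. \tag{13}
$$

For real arguments $|f|\le1$. For complex arguments with bounded imaginary parts and $|y|=O(\Delta)$, differentiating (13) gives

$$
\partial_xf=O(\Delta^2),\qquad \partial_yf=O(\Delta).
$$

Tile the band by rectangles whose sides are at most

$$
s_x=\frac1{d\Delta^2},\qquad s_y=\frac1{d\Delta}.
$$

Since $d\Delta^2\ge1$, we have $s_x\le1$ and $s_y\le\min(1,\Delta)$, and $O(d^2\Delta^4)$ tiles suffice. On the Bernstein ellipses of any tile,

$$
|f|\le1+O(\Delta^2s_x+\Delta s_y)=1+O(1/d).
$$

Thus $f^d=O(1)$ there. It follows that $e^{-idx}(\mathbf q_\nu\cdot\mathbf r)^d$ is interpolated on each tile with error $O(2^{-p})$.

**The algorithm.** Each cluster stores a value $t_Q(z)$ at every Chebyshev node $z=(x_z,y_z)$ of every tile. Define $I_Q(\mathbf r)=0$ outside the band. Inside it, choose coordinates $(x,y)$ for $\mathbf r$ and a tile containing them, and set

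$$
I_Q(\mathbf r)=\sum_{z\text{ in the tile}}\lambda_z(x,y)\,e^{id(x-x_z)}\,t_Q(z),
$$

where the $\lambda_z$ are the interpolation weights. The tables are filled from the bottom up:

$$
t_Q(z)=\sum_{\nu\in Q}u_\nu(\mathbf q_\nu\cdot\mathbf r(z))^d\quad\text{at level }0,\qquad t_Q(z)=\sum_{Q'\text{ child of }Q}I_{Q'}(\mathbf r(z))\quad\text{above it}.
$$

Output $j$ is the sum of $I_Q(\mathbf r_j)$ over the clusters of level $h$.

**Error.** Take $u_\nu=1$ and all other inputs zero. Only the clusters containing $\nu$ have nonzero tables. Let $\varepsilon_i$ be the largest error of $I_Q$ on the sphere, for the level-$i$ cluster containing $\nu$. Then

$$
\varepsilon_0=O(2^{-p}),\qquad \varepsilon_i\le p^2\varepsilon_{i-1}+O(2^{-p}).
$$

So $\varepsilon_h=O((h+1)p^{2h}2^{-p})\le\varepsilon$, by the choice of $p$.

**Cost.** A table of level $i$ has $O(d^2\delta_i^4p^4)$ entries. Level zero therefore costs $\tilde O(N)$, and level $i>0$ costs $\tilde O(\rho^3d^2\delta_i^2)$.

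If the band of a top cluster contains $\mathbf r_j$, then its cube is within $O(\delta_h\sqrt p)$ of the great circle perpendicular to $\mathbf r_j$. These clusters are found in $\tilde O(1/\delta_h)$ operations: walk along the circle in steps of $\delta_h$ and look up the nearby cubes in a sorted list. Since $\delta_*/\rho<\delta_h\le\delta_*$, the total cost is

$$
\rho^3\,\tilde O\big(N+d^2\delta_*^2+k/\delta_*\big)\le\rho^3\,\tilde O\big(N+T_E(k,d)\big). \tag{14}
$$

Indeed, $d^2\delta_*^2+k/\delta_*$ is $O(d)$ for $k\le\sqrt d$, is $O((kd)^{2/3})$ for $\sqrt d\le k\le d^2$, and is $O(k)$ for $k\ge d^2$. ∎

### A.3 Proof of Theorem 6.2(a)

We first bound the path weights in the circuit of Appendix A.2. A path from input $\nu$ to output $j$ visits one table node at each level. Call these points $\mathbf r^{(0)},\dots,\mathbf r^{(h)}$, and put $\mathbf r^{(h+1)}=\mathbf r_j$. The points $\mathbf r^{(i)}$ and $\mathbf r^{(i+1)}$ lie in one tile of the level-$i$ cluster containing $\nu$.

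In the coordinates of (13), $\mathbf n_\nu\cdot\mathbf r=\sin\alpha\cos y\cos x+\cos\alpha\sin y$. This varies by $O(\delta_is_x+s_y)=O(1/(d\delta_i))$ on a tile. Summing over the levels gives

$$
|\mathbf n_\nu\cdot\mathbf r^{(0)}-\mathbf n_\nu\cdot\mathbf r_j|=O(d^{-1/2}).
$$

Apply (5) to the first wire, together with the inequality $s^2\ge t^2/2-(s-t)^2$. Each of the $h+1$ interpolations contributes a factor at most $p^2$. Hence

$$
W_{j\nu}=O\big(p^{2h+2}\big)\,e^{-d(\mathbf n_\nu\cdot\mathbf r_j)^2/4}. \tag{15}
$$

Take $\varepsilon$ to be a fixed inverse power of $l$, and let $\rho=2^{\lceil\sqrt{\log_2l}\rceil}$. Both $\rho^3$ in (14) and $p^{2h+2}$ in (15) are then $l^{o(1)}$. The circuits (7) have size $l^{o(1)}T_E(k,l)$.

By (6), (12) and (15), a regular entry of either circuit has total path weight at most

$$
l^{-1/2+o(1)}\sum_\nu w_\nu\exp\!\big(-cl\,[(\mathbf n_\nu\cdot\mathbf r)^2+(\mathbf n_\nu\cdot\mathbf r'-u)^2]\big) \tag{16}
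$$

for a constant $c>0$. Here $(\mathbf r,\mathbf r',u)$ equals $(\mathbf r_j,\mathbf e_z,\mu/l)$ for $\mathbf E_l$, and $(\mathbf r_j,\mathbf r_{j'},0)$ for $\mathbf G_l$. By (11), the sum is at most $O(l)$ times the integral over $\sigma$ of the same exponential, with $c$ halved.

The map $\mathbf n\mapsto(\mathbf n\cdot\mathbf r,\mathbf n\cdot\mathbf r')$ is at most two-to-one, with Jacobian $|\det(\mathbf n,\mathbf r,\mathbf r')|$. Over the point $(0,u)$, the squared Jacobian is

$$
1-u^2-(\mathbf r\cdot\mathbf r')^2\ge1-\tfrac14-\tfrac{16}{25}>\tfrac1{10}.
$$

It is therefore bounded below over a neighborhood of $(0,u)$ of fixed radius. That neighborhood contributes $O(1/l)$ to the integral, by a change of variables. The rest is exponentially small. So (16) is $l^{-1/2+o(1)}$, as required.

This proves the claim for $\mathbf E_l$, and for $\mathbf G_l$ when $k\ge\sqrt l$. For smaller $k$, direct multiplication by $\mathbf G_l$ is $O(1)$-stable and has size $O(k^2)$. ∎

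## B Proof of the lower bounds

### B.1 A circuit lemma

Call a vector $u$ *$b$-flat* if $\|u\|_1\le1$ and $\|u\|_\infty\le1/b$.

**Lemma B.1.** *Let $A$ be an $n\times n'$ matrix with $|A_{ij}|\le1$ and $\sum|A_{ij}|^2\ge c_1nn'$. Suppose a circuit of size $s$ computes $A$ to accuracy $c_1/2$, with $W_{ij}\le\Lambda'$ for all $i,j$. Let $b,b'\ge2$ and $\kappa=c_1/(4\Lambda')$. Suppose that*

$$
|v^{\mathsf T}Au|\le\kappa\quad\text{for all $b$-flat $u$ and all $b'$-flat $v$.} \tag{17}
$$

*Then $s\ge\kappa\,nn'/(bb')$. Also $s\ge c_1\max(n,n')/4$.*

**Proof.** Let $\tilde A$ be the computed matrix. The hypotheses give

$$
\operatorname{Re}\sum_{i,j}\overline{A_{ij}}\tilde A_{ij}\ge c_1nn'/2. \tag{18}
$$

Since $|\tilde A_{ij}|\le2$, at least a fraction $c_1/4$ of the rows of $\tilde A$ are nonzero, and likewise for the columns. Each nonzero row needs a wire into its output, and each nonzero column a wire out of its input. This proves the last claim.

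For a vertex $g$, let $U_g$ list the sums of the moduli of the path weights from each input to $g$. Let $V_g$ list the same sums from $g$ to each output. Say that $g$ is *input-wide* if $\|U_g\|_1>b\|U_g\|_\infty$, and *output-wide* if $\|V_g\|_1>b'\|V_g\|_\infty$. Inputs are not input-wide, and outputs are not output-wide.

While some vertex is wide in both senses, delete it and recompute all $U_g$ and $V_g$. The paths removed by deleting $g$ contribute a matrix $vu^{\mathsf T}$, with $|u|\le U_g$ and $|v|\le V_g$ entrywise. The vector $u/\|U_g\|_1$ is $b$-flat and $v/\|V_g\|_1$ is $b'$-flat. By (17), applied to their conjugates, these paths contribute at most $\kappa\|U_g\|_1\|V_g\|_1$ to (18).

The product $\|U_g\|_1\|V_g\|_1$ is the total modulus of the removed paths. No path is removed twice, and all paths together have total modulus at most $\Lambda'nn'$. So the deletions account for at most $\kappa\Lambda'nn'=c_1nn'/4$ in (18).

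On a surviving path, take the last vertex $g$ before the output that is not input-wide. Its successor $g'$ is either input-wide or an output. In both cases $g'$ is not output-wide. If the wire from $g$ to $g'$ has coefficient $w$, the surviving paths through it have total modulus

$$
|w|\,\|U_g\|_1\|V_{g'}\|_1\le bb'\,|w|\,\|U_g\|_\infty\|V_{g'}\|_\infty\le bb'\Lambda' .
$$

The surviving paths therefore contribute at most $s\,bb'\Lambda'$ to (18). This must be at least $c_1nn'/4$. ∎

### B.2 Proof of Theorem 6.2(b)

We may assume $\Lambda\ge1$. Write $X\lessapprox Y$ for $X\le l^{o(1)}Y$, uniformly in $k$. Let $C_0\ge1$ be the constant of Lemma C.1.

**Step 1: a regular submatrix.** We define a row domain $T$, a column domain $S$ and a kernel $A$ with $|A|\le1$ on $T\times S$.

- For $\mathbf E_l$, let $T=\{\mathbf r:|r_z|\le4/5\}$, $S=\{\mu:|\mu|\le l/2\}$ and $A(\mathbf r,\mu)=Y_{l\mu}(\mathbf r)/C_0$.
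- For $\mathbf G_l$, let $T$ and $S$ be caps of angular radius $0.4$ around two orthogonal unit vectors. Then $|\mathbf r\cdot\mathbf s|\le\sin0.8<4/5$ on $T\times S$. Let $A(\mathbf r,\mathbf s)=\sqrt{2l+1}\,P_l(\mathbf r\cdot\mathbf s)/C_0$.

Let $\tau$ and $\tau'$ be the uniform probability measures on $T$ and $S$. The mean of $|A|^2$ is bounded below by a positive constant. In the first case this is Lemma C.1. In the second, the angle $\theta$ between $\mathbf r$ and $\mathbf s$ has a density, and the claim follows from the Riemann–Lebesgue lemma and Laplace's formula

$$
\sqrt{2l+1}\,P_l(\cos\theta)=\frac{2}{\sqrt{\pi\sin\theta}}\cos\big((l+\tfrac12)\theta-\tfrac\pi4\big)+O(1/l).
$$

For a small constant $c>0$, with probability $1-e^{-\Omega(k)}$, at least $n=\lceil ck\rceil$ directions fall in $T$, and in the second case also in $S$. Keep the first $n$ in each set. Conditionally on which directions fall in which set, these are independent and uniform in their sets.

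Use the points in $T$ as rows. As columns use all of $S$ in the first case, and the points in $S$ in the second. By the bounded differences inequality, with probability $1-e^{-\Omega(k)}$ the resulting matrix has mean square at least a constant $c_1>0$.

Restrict a $\Lambda$-stable circuit to these rows and columns, and rescale its outputs by $\sqrt{2l+1}/C_0$. For large $l$ it meets the accuracy and path weight hypotheses of Lemma B.1, with $\Lambda'=2\Lambda$. Thus $\kappa=l^{-o(1)}$. It remains to establish (17).

**Step 2: a small family of test functions.** For a finitely supported $u$ on $S$ with $\|u\|_1\le1$, put

$$
\Phi_u(\mathbf r)=\sum_su_sA(\mathbf r,s).
$$

We claim that there is a deterministic family $\mathcal F$ such that every $\Phi_u$ is within $\kappa/8$ of a member of $\mathcal F$, uniformly on $T$, and

$$
\log|\mathcal F|\le H,\qquad H=\Theta(\kappa^{-2}\log^2l)=l^{o(1)}.
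$$

To see this, define a random function that equals $(u_s/|u_s|)A(\cdot,s)$ with probability $|u_s|$, and zero with the remaining probability. It is bounded by one and has mean $\Phi_u$. Average $O(\kappa^{-2}\log l)$ independent copies.

By Bernstein's inequality for spherical polynomials, $A$ is $l^{O(1)}$-Lipschitz in its spherical variables. Hoeffding's inequality on a net of $l^{O(1)}$ points of $T$ therefore shows that some outcome is uniformly within $\kappa/16$ of $\Phi_u$. Round the sampled columns and phases to fixed nets of size $l^{O(1)}$, at a further error of $\kappa/16$. Let $\mathcal F$ consist of all possible rounded averages. This proves the claim.

**Step 3: level sets contain few samples.** For $\Psi\in\mathcal F$, define

$$
R_\Psi=\{\mathbf r\in T:|\Psi(\mathbf r)|\ge\kappa/2\}.
$$

In the case of $\mathbf G_l$, when $\tau(R_\Psi)>0$, also define

$$
\Gamma_\Psi(\mathbf s)=\frac1{\tau(R_\Psi)}\int_{R_\Psi}\frac{\overline{\Psi(\mathbf r)}}{|\Psi(\mathbf r)|}A(\mathbf r,\mathbf s)\,d\tau(\mathbf r),\qquad S_\Psi=\{\mathbf s\in S:|\Gamma_\Psi(\mathbf s)|\ge\kappa/4\}.
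$$

These sets are deterministic. If $X$ counts the samples in a set of measure $x$, then $\mathbb E\,e^X\le e^{2nx}$. So with probability at least $1-2e^{-H}$, for every $\Psi$,

$$
\#\{\text{rows in }R_\Psi\}\le2n\tau(R_\Psi)+2H,\qquad \#\{\text{columns in }S_\Psi\}\le2n\tau'(S_\Psi)+2H. \tag{19}
$$

Since $k\ge\log^2l$, all the failure probabilities sum to less than $l^{-2}$ for large $l$. Assume from now on that none of the failures occurs.

Suppose $u$ and $v$ violate (17), so that $|\sum_jv_j\Phi_u(\mathbf r_j)|>\kappa$. Choose $\Psi\in\mathcal F$ within $\kappa/8$ of $\Phi_u$, and write $R=R_\Psi$. We have $|\Phi_u|\le5\kappa/8$ on $T\setminus R$ and $|\Phi_u|\le1$ on $R$. Hence $v$ has mass at least $3\kappa/8$ on the rows in $R$. Flatness and (19) give

$$
\tfrac38\kappa b'\le2n\tau(R)+2H,\qquad\text{and so}\qquad b'\lessapprox1+k\,\tau(R). \tag{20}
$$

We now bound $\tau(R)$ in each case.

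**Step 4: the matrix $\mathbf E_l$.** Take $b=(kl)^{1/3}$. The function $\Phi_u$ is a harmonic of degree $l$, and $\|\Phi_u\|_2^2\le\|u\|_2^2\le1/b$. It has modulus at least $3\kappa/8$ on $R$. The $L^6$ estimate in Lemma C.2 gives

$$
\tau(R)=O(\kappa^{-6}\,l\,b^{-3})\lessapprox1/k .
$$

By (20), a violation forces $b'\lessapprox1$. So (17) holds for a suitable $b'=l^{o(1)}$. Lemma B.1 gives size $\gtrapprox kl/b=(kl)^{2/3}$, and also size $\Omega(k+l)$.

**Step 5: the matrix $\mathbf G_l$.** Take $b=32H/\kappa=l^{o(1)}$, and suppose first that $\tau(R)>0$. Then

$$
\operatorname{Re}\sum_su_s\Gamma_\Psi(s)=\frac1{\tau(R)}\operatorname{Re}\int_R\frac{\overline\Psi}{|\Psi|}\Phi_u\,d\tau\ge\frac{3\kappa}8 .
$$

Since $|\Gamma_\Psi|\le1$ on $S$, the vector $u$ has mass at least $\kappa/8$ on $S_\Psi$. By flatness, $S_\Psi$ contains at least $\kappa b/8=4H$ columns. Then (19) gives $\tau'(S_\Psi)\ge H/n\ge1/k$.

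On the other hand, the projection $\Pi_l$ onto the harmonics of degree $l$ has kernel $(2l+1)P_l(\mathbf r\cdot\mathbf s)$. So $\Gamma_\Psi$ is a scalar of size $O(l^{-1/2}/\tau(R))$ times $\Pi_l$ applied to a function of modulus $\mathbf 1_R$. The $L^4$ estimate in Lemma C.2 and Markov's inequality give

$$
\|\Gamma_\Psi\|_4\lessapprox l^{-1/2}\tau(R)^{-3/4},\qquad \tau'(S_\Psi)\lessapprox l^{-2}\tau(R)^{-3}.
$$

Comparing the two bounds on $\tau'(S_\Psi)$, we get $\tau(R)\lessapprox(k/l^2)^{1/3}$. This also holds when $\tau(R)=0$.

By (20), a violation forces $b'\lessapprox1+k^{4/3}l^{-2/3}$. So (17) holds for a suitable $b'=l^{o(1)}(1+k^{4/3}l^{-2/3})$. Lemma B.1 gives size

$$
\gtrapprox\frac{k^2}{1+k^{4/3}l^{-2/3}}\ge\tfrac12\min\{k^2,(kl)^{2/3}\},
$$

and also size $\Omega(k)$. ∎

## C Estimates for spherical harmonics

**Lemma C.1.** *Let $T=\{\mathbf r:|r_z|\le4/5\}$. There is a constant $C_0$ such that, for large $l$ and $|\mu|\le l/2$,*

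$$
\sup_T|Y_{l\mu}|\le C_0,\qquad \int_T|Y_{l\mu}|^2\,d\sigma\ge\tfrac15 .
$$

**Proof.** The real function $u(\theta)=\sqrt{\sin\theta}\,Y_{l\mu}(\theta,0)$ satisfies $u''+Qu=0$, where

$$
Q=(l+\tfrac12)^2-\frac{\mu^2-1/4}{\sin^2\theta}.
$$

On $T$ we have $\sin\theta\ge3/5$, so $Q=\Theta(l^2)$ and $Q'=O(l^2)$. The energy $e=Qu^2+u'^2$ satisfies $e'=Q'u^2=O(e)$. Its values on this interval therefore agree up to a constant factor.

Integration by parts gives $\int e=2\int Qu^2+[uu']$. The boundary term is $O(\max e/l)$, and $\int u^2=O(1)$. Hence $\max e=O(l^2)$ and $u=O(1)$.

For the second claim, the recurrence for $\cos\theta\,Y_{l\mu}$ gives, for large $l$,

$$
\int r_z^2\,|Y_{l\mu}|^2\,d\sigma=\frac{2l(l+1)-2\mu^2-1}{(2l-1)(2l+3)}\le0.51 .
$$

The mass outside $T$ is thus at most $0.51/0.64<4/5$. ∎

**Lemma C.2** (Sogge, 1986). *Every harmonic $f$ of degree $l\ge1$ on the two-sphere satisfies $\|f\|_6=O(l^{1/6})\|f\|_2$. Moreover, $\|\Pi_l\|_{L^4\to L^4}\le l^{o(1)}$.*

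**Proof.** The first statement is Sogge's eigenfunction estimate. The same paper proves that on the two-sphere the Cesàro means

$$
\mathcal C_n^\delta=\binom{n+\delta}{n}^{-1}\sum_{j\le n}\binom{n-j+\delta}{n-j}\Pi_j
$$

are uniformly bounded on $L^p$ whenever $\delta>\max\{2|1/p-1/2|-1/2,\,0\}$. See also Dai and Xu (2009, Section 1) for this statement. For $p=4$, every $\delta>0$ is allowed. As formal power series,

$$
\sum_l\Pi_lz^l=(1-z)^{1+\delta}\sum_n\binom{n+\delta}{n}\mathcal C_n^\delta z^n .
$$

The coefficients of $(1-z)^{1+\delta}$ are absolutely summable, and $\binom{n+\delta}{n}=O(l^\delta)$ for $n\le l$. Hence $\|\Pi_l\|_{L^4\to L^4}=O_\delta(l^\delta)$ for every $\delta>0$. ∎
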